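# The Price of Decomposition in the One-Warehouse Multi-Retailer Problem with Concave Batch Order Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lower bound for the *one-warehouse multi-retailer* (OWMR) problem obtained by optimizing its two echelons separately, and ask how far below the optimal cost it can lie. Order costs are stationary, non-decreasing and subadditive, and holding costs are linear. When the warehouse has a piecewise linear concave batch cost with $K$ positive slopes, the worst-case ratio is exactly $K+2$. With no limit on the slopes, stationary holding rates and $T$ periods, it is $(1+o(1))\ln\ln T/\ln\ln\ln T$. The lower bound is the first to grow without limit, and the upper bound improves exponentially on the previous $\mathcal O(\log T)$. If the warehouse subproblem has a single holding rate and order costs are concave batch costs, the ratio is exactly 2, which gives a polynomial-time 2-approximation. If holding rates vary over time, with each retailer's rate staying on one side of the warehouse's, the ratio is $(1+o(1))\ln T/\ln\ln T$.

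## 1 Introduction

In the *one-warehouse multi-retailer* (OWMR) problem, a warehouse buys a product and ships it to $N$ retailers, which face known demands over $T$ periods. The objective is to meet all demand on time at minimum order and holding cost. One way to attack the problem is to separate the echelons. In the *long-haul problem* (LHP) the warehouse serves the demands directly, and in the *short-haul problem* (SHP) each retailer draws on an unlimited supply. Once the holding costs are divided suitably between them, the two optimal values add up to a lower bound, and the two solutions can be recombined into a feasible plan.

Hu, Yu, Toriello and Dessouky (2020) carry this out for *concave batch costs*, which model truckload and quantity discounts. Their recombinations lose a factor $K+3$ when the warehouse cost is *piecewise linear* (PWL) with $K$ positive slopes, and a factor $\lceil\log_2T\rceil+2$ in general. Yet in their experiments, which use identical retailers, the lower bound comes within 6% of a solver's best bound. Do the growing factors come from the recombination, or from the lower bound itself?

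We call the worst-case ratio of the optimal cost to the lower bound the *price of decomposition*. It is the best guarantee that any recombination can prove against this bound. We determine it, and find that the loss linear in $K$ is real, while almost all of the loss in $T$ can be avoided.

### 1.1 Literature Review

For fixed order costs, Levi et al. (2008) obtain a 1.8-approximation from a linear programming (LP) relaxation. The decomposition is due to Stauffer et al. (2011), who recombine the subproblem solutions within a factor 2. Gayon et al. (2017) keep this factor for fixed batch costs, and treat warehouse costs that are sandwiched between affine functions. The closest work to ours is Hu et al. (2020), whose model, subproblems and split demands we adopt. Besides the guarantees above, they prove a factor $2\lceil\log_2T\rceil$ for subadditive order costs. To our knowledge these are the best upper bounds on the price of decomposition, and no lower bound above 2 has been given.

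A second line of work rounds LP relaxations of joint replenishment problems in which the order cost is a submodular function of the set of items ordered. Nagarajan and Shi (2016) obtain a ratio $\mathcal O(\log T/\log\log T)$ for polynomial holding costs, Bosman and Olver (2020) obtain $\mathcal O(\log\log\min\{N,T\})$ in general, and Levi et al. (2026) obtain a constant for a class of costs built on a fixed number of item categories. These guarantees are measured against an LP, so they do not bound the price of decomposition.

Several of our tools are borrowed. Treating each tangent of a concave cost as a separate facility is classical; see Magnanti and Stratila (2012). Grouping fixed charges geometrically is standard in buy-at-bulk network design (Guha et al. 2001), and shifting a geometric grid at random is standard in lot sizing (Teo and Bertsimas 2001). Nagarajan and Shi (2016) also accept extra holding cost in order to serve a demand earlier.

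### 1.2 Our Contribution

Let $h_0$ and $h_i$ be the holding rates of the warehouse and of retailer $i$. Let $m\le N$ be the number of distinct values of $\min\{h_0,h_i\}$, which is the number of different items in LHP. Our main result is that, for subadditive order costs, the price of decomposition lies between

$$\frac{\ln M}{\ln\ln M+4}\qquad\text{and}\qquad\frac{\ln M}{\ln\ln M}+4,\qquad\text{where } M=\min\{m,\lceil\log_2T\rceil+1\},$$

for all sufficiently large $M$. Table 1 lists our results. The lower bounds all hold with concave warehouse costs and fixed retailer order costs.

| Warehouse order cost | Holding rates | Hu et al. (2020) | Price of decomposition |
|---|---|---|---|
| PWL concave batch, $K$ positive slopes | stationary | $\le K+3$ | $K+2$ |
| Concave batch | stationary, $m=1$ | $\le\lceil\log_2T\rceil+2$ | $2$ |
| Concave batch | stationary | $\le\lceil\log_2T\rceil+2$ | $\sim\ln\ln T/\ln\ln\ln T$ |
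| Subadditive | stationary | $\le2\lceil\log_2T\rceil$ | $\sim\ln\ln T/\ln\ln\ln T$ |
| Subadditive | time-varying, as in §8 | not treated | $\sim\ln T/\ln\ln T$ |

*Table 1: Worst-case ratio of the optimal cost to the decomposition bound.*

The upper bounds are constructive. The algorithms of Hu et al. (2020) run in polynomial time under the assumption $m=1$, and in that case, for concave batch costs, we replace both of their guarantees by 2. We also solve LHP in polynomial time for PWL concave costs without batches and any $m$, a special case of a question they leave open. This removes the assumption $m=1$ from the $(K+2)$-approximation. Our lower bounds concern the decomposition, and are not hardness of approximation results.

We state the model in §2 and the subproblems in §3, and give a common recombination framework in §4. We apply it to concave batch costs in §5 and to subadditive costs in §6. The matching lower bounds are in §7. We treat time-varying holding rates in §8 and conclude in §9.

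## 2 OWMR Formulation

Retailer $i=1,\dots,N$ has demand $d_i^t\ge0$ in period $t=1,\dots,T$, and index 0 denotes the warehouse. With order quantities $q_i^t$ and ending inventories $I_i^t$, the problem is

$$
\begin{aligned}
\text{(OWMR)}\qquad\min\ &\sum_{t=1}^T\sum_{i=0}^N\big(C_i(q_i^t)+h_iI_i^t\big)\\
\text{s.t. }\ &I_0^t=I_0^{t-1}+q_0^t-\sum_{i=1}^Nq_i^t,\qquad I_i^t=I_i^{t-1}+q_i^t-d_i^t\quad(i\ge1),\\
&I_i^0=I_i^T=0,\qquad q,I\ge0.
\end{aligned}
$$

Throughout, $h_i\ge0$, and each $C_i$ is non-decreasing and subadditive with $C_i(0)=0$. A *concave batch cost* is the special case

$$C_i(q)=\lfloor q/Q\rfloor\,c_i(Q)+c_i\big(q-Q\lfloor q/Q\rfloor\big),$$

where $Q$ is the batch size and $c_i$ is concave and non-decreasing on $[0,Q]$ with $c_i(0)=0$. A jump at zero is allowed. The cost is *PWL with $K$ positive slopes* if $c_i$ is piecewise linear on $(0,Q]$ with at most $K$ increasing pieces. Taking $Q$ above the total demand gives ordinary concave costs.

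## 3 Single-Echelon Subproblems

Write $g_i=\min\{h_0,h_i\}$, so that $m=|\{g_1,\dots,g_N\}|$.

- In **LHP**, the warehouse orders $q_{0,i}^t$ for retailer $i$ and must have $d_i^t$ available in period $t$. It pays $C_0(q_0^t)$, where $q_0^t=\sum_iq_{0,i}^t$, and holds the stock of retailer $i$ at rate $g_i/2$.
- In **SHP**, retailer $i$ meets its demands with orders $q_i^t$ that are always filled. It pays $C_i(q_i^t)$ and holds stock at rate $h_i/2$.

Let $Z^*(P)$ be the optimal value (the infimum) of problem $P$, and put $Z_{\rm dec}=Z^*(\text{LHP})+Z^*(\text{SHP})$.

**Proposition 3.1** (Stauffer et al. 2011, Gayon et al. 2017). *$Z_{\rm dec}\le Z^*(\mathrm{OWMR})$.*

Indeed, a unit bought in period $\tau$, shipped in period $s$ and consumed in period $t$ has holding cost at least $g_i(t-\tau)$ and at least $h_i(t-s)$, and hence at least their average.

The *gap* of an instance with $Z_{\rm dec}>0$ is $Z^*(\text{OWMR})/Z_{\rm dec}$. The *price of decomposition* of a class of instances is the supremum of the gap over the class.

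Single-item lot sizing with concave batch costs can be solved in $\mathcal O(T^4)$ time (Akbalik and Rapine 2012). As Hu et al. (2020) observe, this covers SHP, and it covers LHP when $m=1$. Without batches, LHP is tractable for every $m$.

**Proposition 3.2.** *Suppose $C_0(q)=\min_{(f,\eta)\in\Lambda}(f+\eta q)$ for $q>0$, where $\Lambda$ is a given finite set of non-negative pairs. Then LHP can be solved in $\mathcal O(NT+m^2|\Lambda|^2T^3)$ time.*

*Proof.* See Appendix A. ∎

## 4 OWMR Recombination

Fix feasible solutions of LHP and SHP; they need not be optimal. Consume stock first-in-first-out in both. The *split demand* $d_{i,\tau,s}^t$ is the part of $d_i^t$ that is ordered in period $\tau\le t$ in LHP and in period $s\le t$ in SHP. We consider only positive split demands, and call $\tau$ a *source* of the retailer order $(i,s)$ if $d_{i,\tau,s}^t>0$ for some $t$. As in Hu et al. (2020), **Case I** means $\tau\le s$ and **Case II** means $\tau>s$.

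Let $\mathcal T=\{\tau:q_0^\tau>0\}$. The two solutions together cost $W+V+H$, where

$$W=\sum_{\tau\in\mathcal T}C_0(q_0^\tau),\qquad V=\sum_{i\ge1}\sum_sC_i(q_i^s),\qquad H=\frac12\sum_{i,\tau,s,t}d_{i,\tau,s}^t\big[g_i(t-\tau)+h_i(t-s)\big].$$

If we can always construct an OWMR solution of cost at most $\alpha(W+V+H)$, then the gap is at most $\alpha$.

Earlier recombinations move quantities between periods. We first choose the terms on which the warehouse may buy, and then route the demands. A *majorant* is a pair $(f,\eta)\ge0$ with $C_0(q)\le f+\eta q$ for all $q\ge0$. An *offer* $(u,f,\eta)$ is a majorant placed in a period $u$. For a finite collection $\mathcal A$ of offers, let $F(\mathcal A)$ be the sum of the fixed charges $f$, and let

$$\pi_i(s)=\min\{\eta+g_i(s-u):(u,f,\eta)\in\mathcal A,\ u\le s\}.$$

A *routing* treats each split demand $d_{i,\tau,s}^t$ in one of two ways.

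- It is *kept*, and its *price* is $\pi_i(s)$.
- It is *postponed* to an offer $(u,f,\eta)$ with $s<u\le t$, and its price is $\eta-h_i(u-s)$.

The routing has *width* $r$ if the postponed demands of each retailer order $(i,s)$ use at most $r$ offers.

**Lemma 4.1.** *Suppose a routing has width $r$ and each split demand $d_{i,\tau,s}^t$ has price at most $p_\tau+g_i(t-\tau)$, for some numbers $p_\tau$. Then there is an OWMR solution of cost at most*

$$F(\mathcal A)+\sum_{\tau\in\mathcal T}p_\tau q_0^\tau+2H+(r+1)V.$$

*Proof.* Buy all kept demands of $(i,s)$ through one offer $(u,f,\eta)$ that attains $\pi_i(s)$. Ship them in period $s$ if $h_0\le h_i$, and in period $u$ otherwise. Either way, a unit due in period $t$ has holding cost $g_i(s-u)+h_i(t-s)$. Buy and ship each postponed demand in the period $u$ of its offer, at unit holding cost $h_i(t-s)-h_i(u-s)$. This plan is feasible.

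By subadditivity, the warehouse pays at most $F(\mathcal A)$ plus, for each unit, the slope of the offer it uses. A unit's slope and holding cost add up to its price plus $h_i(t-s)$. Summing over all units gives at most $\sum_\tau p_\tau q_0^\tau+2H$.

Finally, $q_i^s$ is divided into at most $r+1$ shipments. Each costs at most $C_i(q_i^s)$ by monotonicity, and merging shipments that fall in the same period does not increase the cost. ∎

Case I is handled in the same way in all of our recombinations.

**Observation 4.2.** *If $\tau\le s$ and $\mathcal A$ has an offer of slope at most $\eta$ in period $\tau$, then keeping $d_{i,\tau,s}^t$ gives a price of at most $\eta+g_i(t-\tau)$.*

## 5 Recombination for Concave Batch Costs

In this section $C_0$ is a concave batch cost, and $\mu=c_0(Q)/Q$ is the unit cost of a full batch. By concavity, $C_0(q)\ge\mu q$ for all $q$.

**Lemma 5.1.** *For every $x>0$ there is a majorant $(f,\eta)$ with $\eta\ge\mu$ such that*

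1. *if $\eta>\mu$, then $f+\eta x=C_0(x)$;*
2. *if $\eta=\mu$, then $f+\eta x\le2C_0(x)$.*

*If $C_0$ is PWL with $K$ positive slopes, at most $K+1$ different majorants are needed.*

*Proof.* For $x\ge Q$ take $(c_0(Q),\mu)$. This is a majorant, and both $c_0(Q)$ and $\mu x$ are at most $C_0(x)$.

For $x<Q$, let $f+\eta'q$ be the right tangent to $c_0$ at $x$, and put $\eta=\max\{\eta',\mu\}$. Here $f,\eta'\ge0$. Writing $q=nQ+y$ with $n$ an integer and $0\le y<Q$, we have $C_0(q)=\mu nQ+c_0(y)\le f+\eta q$. If $\eta>\mu$, then $f+\eta x=c_0(x)$. Otherwise $f+\mu x\le c_0(x)+\mu x\le2c_0(x)$.

In the PWL case, each increasing piece gives one majorant. The flat piece and the range $x\ge Q$ both give $(c_0(Q),\mu)$. ∎

For $\tau\in\mathcal T$, let $(f_\tau,\eta_\tau)$ be the majorant for $x=q_0^\tau$. We call $(\tau,f_\tau,\eta_\tau)$ the *main offer* of $\tau$.

**Theorem 5.2.** *If $C_0$ is a PWL concave batch cost with $K\ge0$ positive slopes, there is an OWMR solution of cost at most $2W+2H+(K+2)V$. Hence the gap is at most $K+2$.*

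*Proof.* Use the main offers only, and keep all Case I demands. For each $(i,s)$, group the Case II sources by slope, and postpone the demands of each group to the main offer of its earliest source. The width is at most $K+1$, and we may take $p_\tau=\eta_\tau$. Lemma 4.1 gives a cost of at most

$$\sum_{\tau\in\mathcal T}(f_\tau+\eta_\tau q_0^\tau)+2H+(K+2)V,\tag{1}$$

and the sum is at most $2W$ by Lemma 5.1. ∎

**Corollary 5.3.** *If all order costs are concave batch costs and $C_0$ is PWL with $K$ positive slopes, then OWMR has a polynomial-time $(K+2)$-approximation for arbitrary rates $h_0,\dots,h_N$.*

*Proof.* Let $\hat C$ be the minimum of the majorants of Lemma 5.1, with $\hat C(0)=0$. Then $\hat C/2\le C_0$. Use Proposition 3.2 to solve LHP with order cost $\hat C/2$; the optimal value is at most $Z^*(\text{LHP})$. Solve SHP exactly. Recombine as in Theorem 5.2, giving each $\tau$ a majorant that attains $\hat C(q_0^\tau)$. Then (1) is at most $2Z^*(\text{LHP})+(K+2)Z^*(\text{SHP})$. ∎

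The next recombination does not depend on the number of slopes. A source that is only slightly late can be copied into the past at little holding cost. If a source is very late, postponing to it saves enough holding cost to pay for its slope.

**Theorem 5.4.** *If $C_0$ is a concave batch cost, there is an OWMR solution of cost at most $(m+1)W+2H+2V$. Hence the gap is at most $m+1$.*

*Proof.* Put $e_\tau=\eta_\tau-\mu\ge0$. Start with the main offers. For each $\tau$ with $e_\tau>0$ and each of the $m$ rates $g$, add a copy of $(f_\tau,\eta_\tau)$ in the earliest period $u\ge1$ with $g(\tau-u)<e_\tau$. Keep all Case I demands. Call a Case II source $\tau$ of $(i,s)$ *near* if $g_i(\tau-s)<e_\tau$, and *far* otherwise.

Keep the demands with near sources. If $\tau$ is near, then $e_\tau>0$, and its copy for $g_i$ lies in a period $u\le s$. Therefore $\pi_i(s)\le\eta_\tau+g_i(\tau-u)\le2\eta_\tau$.

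Postpone all demands with far sources to the main offer of the earliest far source $\tau^*$. Since $h_i\ge g_i$, their price is

$$\eta_{\tau^*}-h_i(\tau^*-s)\le\eta_{\tau^*}-e_{\tau^*}=\mu\le\eta_\tau.$$

The width is 1. We may take $p_\tau=2\eta_\tau$ if $e_\tau>0$, and $p_\tau=\eta_\tau$ otherwise. In the bound of Lemma 4.1, a period with $e_\tau>0$ contributes $(m+1)f_\tau+2\eta_\tau q_0^\tau\le(m+1)C_0(q_0^\tau)$, by Lemma 5.1(1). Any other period contributes $f_\tau+\eta_\tau q_0^\tau\le2C_0(q_0^\tau)$. ∎

**Corollary 5.5.** *For concave batch order costs and $m=1$, the price of decomposition is exactly 2. Given the values and right derivatives of the $c_i$, OWMR then has a 2-approximation that runs in $\mathcal O(NT^4)$ time.*

*Proof.* The upper bound is Theorem 5.4. The running time is dominated by the $N+1$ single-item subproblems.

For tightness, take $N=1$, $C_0\equiv0$, $h_0=0$, $h_1=1$ and $C_1(q)=1$ for $q>0$. For an integer $B\ge2$, place demand $B^{-j}$ in period $B^j$, for $j=0,\dots,J$. In each interval $(B^{j-1},B^j]$ with $j\ge1$, either the retailer orders, or it pays at least $1-1/B$ to carry that demand through the interval. Thus $Z^*(\text{OWMR})\ge J(1-1/B)$. A single order in period 1 shows $Z_{\rm dec}\le1+J/2$. Let $B,J\to\infty$. ∎

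## 6 Recombination for Subadditive Costs

When $m$ is large, we cannot afford a full copy of each order for each rate. We make $M$ copies, each with a $1/M$ share of the fixed charge. These copies can serve the demands whose own sources have much smaller fixed charges, and the remaining sources fall into a few geometric classes.

### 6.1 Recombination

Fix an integer $M\ge\min\{m,\lceil\log_2T\rceil+1\}$ and a number $G>1$. If $C_0$ vanishes at a positive quantity, then $C_0\equiv0$, and buying each SHP order in its own period costs at most $V+2H$. So assume $C_0>0$ on $(0,\infty)$, and redefine

$$f_\tau=C_0(q_0^\tau),\qquad\eta_\tau=f_\tau/q_0^\tau\qquad(\tau\in\mathcal T).$$

These pairs are majorants, because $C_0(q)\le\lceil q/q_0^\tau\rceil f_\tau$. They satisfy $\sum_\tau f_\tau=\sum_\tau\eta_\tau q_0^\tau=W$.

To *spend $b$ in period $u$* means to place in period $u$ a pair of smallest slope among the $(f_\tau,\eta_\tau)$ with $f_\tau\le b$. If there is no such pair, nothing is placed.

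**Lemma 6.1.** *There is $\theta\in[0,1)$ with the following property. If $b_\tau$ is the least number of the form $G^{k+\theta}$, $k\in\mathbb Z$, that is at least $f_\tau$, then $\sum_\tau b_\tau\le WG/\ln G$.*

*Proof.* For uniformly random $\theta$, the number $\log_G(b_\tau/f_\tau)$ is uniform on $[0,1)$. Hence $\mathbb E[b_\tau]=f_\tau(G-1)/\ln G$. ∎

The best $\theta$ makes $b_\tau=f_\tau$ for some $\tau$, so it can be found by trying at most $T$ values. We now place two kinds of offers.

**Main offers.** Spend $b_\tau$ in each period $\tau\in\mathcal T$, and let $\bar\eta_\tau$ be the resulting slope. Then

$$\bar\eta_\tau\le\eta_\tau,\qquad\text{and}\qquad f_\tau\le f_\sigma\ \Longrightarrow\ \bar\eta_\sigma\le\bar\eta_\tau.\tag{2}$$

**Advance offers.** For each $\tau\in\mathcal T$ and each $\delta\in\Delta_\tau$, spend $f_\tau/M$ in period $\max\{1,\tau-\delta\}$. The sets $\Delta_\tau$ are given by the next lemma.

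**Lemma 6.2.** *There is a set $\Delta_\tau$ of at most $M$ non-negative integers such that, whenever $1\le s<\tau$ and $g_i(\tau-s)\le\bar\eta_\tau$, some $\delta\in\Delta_\tau$ satisfies $\delta\ge\tau-s$ and $g_i\delta\le2\bar\eta_\tau$.*

*Proof.* If $M\ge m$, take the numbers $\min\{T,\lfloor\bar\eta_\tau/g\rfloor\}$ for the $m$ rates $g$, reading this as $T$ when $g=0$. The number for $g_i$ works. Otherwise take $\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. The least power of two that is at least $\tau-s$ works. ∎

**Theorem 6.3.** *For non-decreasing subadditive order costs, there is an OWMR solution of cost at most*

$$\Big(\frac G{\ln G}+4\Big)W+2H+(\log_GM+4)V.$$

*In particular, if $M\ge3$, the gap is at most $\ln M/\ln\ln M+4$.*

*Proof.* The fixed charges of the offers total at most $WG/\ln G+W$. Fix a retailer order $(i,s)$. Call a Case II source $\tau$ *near* if $g_i(\tau-s)\le\bar\eta_\tau$, and *far* otherwise. If there are near sources, let $\sigma$ be one with the largest $f_\sigma$. We route a split demand with source $\tau$ as follows.

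i) *Case I.* Keep it. By Observation 4.2, its price is at most $\eta_\tau+g_i(t-\tau)$.

ii) *$\tau$ is far.* Postpone it to the main offer of the earliest far source $\tau^*$. Its price is $\bar\eta_{\tau^*}-h_i(\tau^*-s)<0$.

iii) *$\tau$ is near and $f_\tau\le f_\sigma/M$.* Keep it. Apply Lemma 6.2 to $\sigma$ to obtain $\delta$. The corresponding advance offer of $\sigma$ lies in a period $u\le s$ with $s-u\le\delta$. Its slope is at most $\eta_\tau$, because $(f_\tau,\eta_\tau)$ fits within its budget. By (2),

$$\pi_i(s)\le\eta_\tau+g_i\delta\le\eta_\tau+2\bar\eta_\sigma\le3\eta_\tau.$$

iv) *$\tau$ is near and $f_\tau>f_\sigma/M$.* Then $b_\sigma/(GM)<b_\tau\le b_\sigma$, so $b_\tau$ takes at most $\lceil\log_GM\rceil+1$ values. Postpone the demand to the main offer of the earliest source of this kind with the same value $b_\tau$. That offer has slope $\bar\eta_\tau$, so the price is at most $\eta_\tau$.

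The width is at most $\lceil\log_GM\rceil+2$, and we may take $p_\tau=3\eta_\tau$, for which $\sum_\tau p_\tau q_0^\tau=3W$. Lemma 4.1 gives the first claim. For the second, put $G=\ln M$, so that $G/\ln G=\log_GM=\ln M/\ln\ln M$. ∎

## 7 Matching Lower Bounds

The bad instances are built on a tree whose leaves are the retailers. Each retailer has a demand at each of its ancestors. Ancestors higher in the tree come later in time, carry larger demands, and obtain lower unit costs. In SHP, a retailer covers all its demands with one order. In a feasible plan it can save an order only if the warehouse buys at a low unit cost before the subproblem solution does. Exponentially spaced periods and holding rates ensure that such a purchase is useful to only one subtree per level.

### 7.1 Construction

Fix integers $L\ge1$ and $B\ge2$, and put $N=B^L$ and $R=N+1$. Take the complete $B$-ary tree with its leaves at level 0 and its root at level $L$. It has $n<2N$ nodes. Number them $0,\dots,n-1$ in preorder, and let $\nu(v)$ be the number of $v$. If the subtree of $v$ has $n_v$ nodes, their numbers are $\nu(v),\dots,\nu(v)+n_v-1$. Define

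$$T=R^n,\qquad x_v=R^{\nu(v)},\qquad t_v=T-x_v,\qquad S_v=\{u:x_v\le T-u<R^{\nu(v)+n_v}\}.$$

Distinct nodes at the same level have disjoint sets $S_v$.

Each leaf $j$ is a retailer. Let $v_k(j)$ be its ancestor at level $k$, with $v_0(j)=j$, so that $t_{v_0(j)}<\dots<t_{v_L(j)}$. Demand $(j,k)$ is due in period $t_{v_k(j)}$. Its size is $B^k$ for $k=1,\dots,L$, and $1/(BT)$ for $k=0$. The costs are

$$C_j(q)=1\quad(q>0),\qquad h_j=\frac1{B^{L+1}x_j},\qquad h_0=1,$$

and $C_0(q)=\min_{1\le k\le L}(f_k+\eta_kq)$ for $q>0$, where in this section

$$f_k=1+B+\dots+B^{k-1},\qquad\eta_k=B^{-k-1}\quad(k<L),\qquad\eta_L=0.$$

With $Q$ large, $C_0$ is a PWL concave batch cost with $L-1$ positive slopes.

**Lemma 7.1.** *$Z_{\rm dec}\le N\big(1+(3L+4)/B\big)$. This holds even if LHP and SHP charge the full rates $h_0$ and $h_j$.*

*Proof.* In SHP, let retailer $j$ order everything in period $t_j$. No unit is held for more than $x_j$ periods, so the cost is at most

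$$1+h_jx_j\sum_{k=1}^LB^k\le1+\frac2B.$$

In LHP, buy each demand with $k\ge1$ in the period in which it is due. The order at a node of level $k$ has size $B^{2k}$ and costs at most $f_k+\eta_kB^{2k}\le3B^{k-1}$. There are $B^{L-k}$ such nodes, so each level costs at most $3N/B$. Buy all demands $(j,0)$ in period 1. This costs at most

$$f_1+\frac N{BT}\big(\eta_1+T-1\big)\le1+\frac NB\le\frac{2N}B.$$

Adding these costs proves the lemma. ∎

**Lemma 7.2.** *$Z^*(\mathrm{OWMR})\ge(L+1)N$.*

*Proof.* Take any feasible solution. For each period $u$ with a warehouse order, choose an index $\ell(u)$ that attains the minimum defining $C_0$. Give each unit a route $(u,s)$, consisting of its purchase period and its shipping period. The total cost is then the sum of three parts:

- one unit for each retailer order;
- the fixed charges $f_{\ell(u)}$;
- the *variable cost* of each demand, which is $\eta_{\ell(u)}+h_0(s-u)+h_j(t-s)$ per unit.

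For each demand $(j,k)$, select the route $(u,s)$ of least unit variable cost among those it uses. Its variable cost is at least its size times this unit cost. We charge one unit of cost for each of the $(L+1)N$ demands, using the first rule that applies. Write $v_k$ for $v_k(j)$.

i) *$k=0$ or $s>t_{v_{k-1}}$.* Charge the order of retailer $j$ in period $s$. For different $k$, these periods lie in the disjoint intervals $[1,t_{v_0}],(t_{v_0},t_{v_1}],\dots,(t_{v_{L-1}},t_{v_L}]$. So no order is charged twice.

In the remaining cases, $k\ge1$ and $u\le s\le t_{v_{k-1}}$.

ii) *$\ell(u)<k$.* Charge the demand's own variable cost, which is at least $B^k\eta_{k-1}=1$.

iii) *$T-u\ge Rx_j$.* The route holds stock for $T-u-x_{v_k}\ge Nx_j$ periods, at a rate of at least $h_j$. Charge the demand's own variable cost, which is at least $B\cdot Nx_jh_j=1$.

iv) *Otherwise.* Now $\ell(u)\ge k$ and $x_{v_{k-1}}\le T-u<R^{\nu(j)+1}$. Since $j$ is in the subtree of $v_{k-1}$, it follows that $u\in S_{v_{k-1}}$. Charge the fixed charge $f_{\ell(u)}$ in period $u$.

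It remains to count the charges under rule iv). For given $u$ and $k$, at most one node $v$ of level $k-1$ has $u\in S_v$, and this node has $B^{k-1}$ leaves. So period $u$ is charged at most $\sum_{k=1}^{\ell(u)}B^{k-1}=f_{\ell(u)}$ times. ∎

### 7.2 The Price of Decomposition

By Lemmas 7.1 and 7.2, the instance has gap at least

$$\frac{L+1}{1+(3L+4)/B}.\tag{3}$$

**Theorem 7.3.** *For every $K\ge0$, the price of decomposition for PWL concave batch warehouse costs with $K$ positive slopes, over all $N$ and $T$, is exactly $K+2$.*

*Proof.* The upper bound is Theorem 5.2. For the lower bound, put $L=K+1$ and let $B\to\infty$ in (3). ∎

**Theorem 7.4.** *Let $\Gamma(m,T)$ be the price of decomposition for instances with $T$ periods, at most $m$ distinct rates $g_i$, and non-decreasing subadditive order costs. Put $M=\min\{m,\lceil\log_2T\rceil+1\}$. For all sufficiently large $M$,*

$$\frac{\ln M}{\ln\ln M+4}\le\Gamma(m,T)\le\frac{\ln M}{\ln\ln M}+4.$$

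*The lower bound holds with at most $m$ retailers, a concave warehouse cost and identical fixed retailer order costs.*

*Proof.* The upper bound is Theorem 6.3. For the lower bound, let $X$ be large, and choose $B=\lceil\ln X\rceil$ and $L=\lfloor\ln X/\ln B\rfloor$. Then $N=B^L\le X$, $L+1>\ln X/\ln B$ and $L\ln B\le B$. Hence (3) is at least

$$\frac{\ln X}{\ln B+(3L+4)(\ln B)/B}\ge\frac{\ln X}{\ln\ln X+3+o(1)}.\tag{4}$$

Take $X=M/(\ln M)^2$. The instance has at most $X\le m$ retailers. For large $M$, its horizon is at most $(X+1)^{2X}\le2^{M-2}\le T$, and we extend it to $T$ by appending periods without demand. Since $\ln X=\ln M-2\ln\ln M$, the right side of (4) exceeds $\ln M/(\ln\ln M+4)$ for large $M$. ∎

**Corollary 7.5.** *For concave, concave batch or subadditive order costs, the price of decomposition is $(1+o(1))\ln\ln T/\ln\ln\ln T$ as a function of $T$ alone, and $(1+o(1))\ln N/\ln\ln N$ as a function of $N$ alone.*

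Because Lemma 7.1 allows full holding rates in both subproblems, no other way of sharing the holding costs between them improves these ratios.

## 8 Extension to Time-Varying Holding Costs

Lemma 6.2 is the only step of §6 that uses stationary holding rates. We now show that stationarity is essential.

Let $h_i^t\ge0$ be the rate for carrying stock from period $t$ to period $t+1$. Assume that each retailer satisfies either $h_i^t\le h_0^t$ for all $t$, or $h_i^t\ge h_0^t$ for all $t$. Put $g_i^t=\min\{h_0^t,h_i^t\}$, and halve the rates in the subproblems as before. Proposition 3.1, Lemma 4.1 and Observation 4.2 hold with the same proofs, once $g_i(b-a)$ is read as $\sum_{a\le t<b}g_i^t$, and likewise for $h_i$.

**Theorem 8.1.** *For non-decreasing subadditive order costs and time-varying holding rates as above, the price of decomposition lies between $\ln T/(\ln\ln T+4)$ and $\ln T/\ln\ln T+3$ for all sufficiently large $T$.*

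*Proof.* For the upper bound, place the main offers of §6 with $G=\ln T$. Let $f_{\max}=\max_\tau f_\tau\le W$, and spend $f_{\max}/T$ in every period. Keep the Case I demands. Keep a Case II demand if $f_\tau\le f_{\max}/T$; the new offer in period $s$ shows that its price is at most $\eta_\tau$. For the other sources, $b_\tau$ takes at most $\lceil\log_GT\rceil+1$ values. Postpone their demands, value by value, as in step iv) of Theorem 6.3. With $p_\tau=\eta_\tau$, Lemma 4.1 gives a cost of at most

$$\Big(\frac G{\ln G}+2\Big)W+2H+(\log_GT+3)V.$$

For the lower bound, change the instance of §7.1 as follows. Let $T=n+1\le2N$ and $t_v=T-\nu(v)$, and let $S_v$ consist of the periods $t_w$ with $w$ in the subtree of $v$. Set $h_0^t=1$ for all $t$. Set $h_j^t=1$ for $t<t_j$, and $h_j^t=0$ for $t\ge t_j$.

Lemma 7.1 still holds, since the SHP solution now has no holding cost and all rates are at most 1. In Lemma 7.2, replace the condition of rule iii) by $u<t_j$. Such a route carries stock from period $t_j-1$ to period $t_j$ at rate 1, so the variable cost is at least $B\ge1$. In rule iv) we then have $t_j\le u\le t_{v_{k-1}}$, and again $u\in S_{v_{k-1}}$. Thus (3) holds. For a given large horizon $T$, apply (4) with $X=T/2$ and append periods without demand. ∎

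## 9 Conclusions

We have determined the worst-case quality of the single-echelon decomposition bound for the OWMR problem with linear holding costs. The ratio is exactly $K+2$ for PWL concave batch costs with $K$ positive slopes. For subadditive order costs it is asymptotic to $\ln\ln T/\ln\ln\ln T$ under stationary holding rates, and to $\ln T/\ln\ln T$ under the time-varying rates of §8. Under stationary rates, a large gap needs both many discount levels and many retailers with distinct holding rates below the warehouse's. For concave batch costs with a single rate in LHP, the decomposition loses only the factor 2 that it already loses for fixed order costs.

Three questions remain. We do not know the exact price for small $m\ge2$, where Theorem 5.4 gives at most $m+1$ for concave batch costs. We have not treated nonlinear holding costs. Finally, Proposition 3.2 does not allow batches, so the complexity of LHP with concave batch costs and several holding rates is still open.

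## References

A. Akbalik and C. Rapine. Polynomial time algorithms for the constant capacitated single-item lot sizing problem with stepwise production cost. *Operations Research Letters*, 40:390–397, 2012.

T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Integer Programming and Combinatorial Optimization*, 2020. arXiv:1912.00101.

J.-P. Gayon, G. Massonnet, C. Rapine, and G. Stauffer. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42, 2017.

S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. In *ACM Symposium on Theory of Computing*, 2001.

W. Hu, Z. Yu, A. Toriello, and M.M. Dessouky. Decomposition-based approximation algorithms for the one-warehouse multi-retailer problem with concave batch order costs. Optimization Online, version of May 8, 2020.

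R. Levi, G. Perakis, and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858, 2026.

R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54:763–776, 2008.

T.L. Magnanti and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming*, 160, 2016.

G. Stauffer, G. Massonnet, C. Rapine, and J.-P. Gayon. A simple and fast 2-approximation algorithm for the one-warehouse multi-retailer problem. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 67–79, 2011.

C.-P. Teo and D. Bertsimas. Multistage lot sizing problems via randomized rounding. *Operations Research*, 49, 2001.

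## Appendix A Proof of Proposition 3.2

Merge retailers with equal rates into items $1,\dots,m$, with LHP holding rates $\gamma_1<\dots<\gamma_m$. LHP is equivalent to choosing offers $a=(\tau_a,f_a,\eta_a)$ with $(f_a,\eta_a)\in\Lambda$, at most one per period, and paying their fixed charges. Each demand of item $j$ in period $t$ is then served from a chosen offer with $\tau_a\le t$, at unit cost $\eta_a+\gamma_j(t-\tau_a)$.

Item $j$ therefore ranks the offers by $\eta_a-\gamma_j\tau_a$, independently of $t$. We break ties in favor of the later offer. If an item prefers an offer to an earlier one, then so does every item with a larger index.

For $e\ge\tau_a$, let $\Phi(a,e,j)$ be the least cost of serving items $j,\dots,m$ in periods $\tau_a,\dots,e$, using $a$ without its fixed charge and any further offers in $(\tau_a,e]$. Let $\kappa_a(t,e;j,j')$ be the cost of serving items $j,\dots,j'$ in periods $t,\dots,e$ entirely from $a$; it is zero if $j'<j$. We claim that $\Phi(a,e,j)$ is the minimum of $\kappa_a(\tau_a,e;j,m)$ and

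$$\min_{b:\ \tau_a<\tau_b\le e}\ \ \min_{j\le j'\le m}\ \Big\{\Phi(a,\tau_b-1,j)+\kappa_a(\tau_b,e;j,j'-1)+f_b+\Phi(b,e,j')\Big\}.\tag{5}$$

Each expression is the cost of a feasible plan, so $\Phi(a,e,j)$ is at most their minimum.

Conversely, take an optimal set of offers, including $a$, and let each demand use its best available offer. If all of the items $j,\dots,m$ rank $a$ first in this set, the cost is at least $\kappa_a(\tau_a,e;j,m)$. Otherwise, let $j'$ be the first item whose top choice is some $b\ne a$. Items $j,\dots,j'-1$ use $a$ throughout. Items $j',\dots,m$ prefer $b$ to every earlier offer, so from period $\tau_b$ onward they use only $b$ and later offers. Demands before $\tau_b$ use only offers before $\tau_b$. The cost is therefore at least the expression in (5) for this $b$ and $j'$, which proves the claim.

The optimal value of LHP is the minimum of $f_a+\Phi(a,T,1)$ over the offers $a$ placed no later than the first positive demand. We evaluate the recursion in increasing order of $e-\tau_a$. It has $\mathcal O(m|\Lambda|T^2)$ states, each with $\mathcal O(m|\Lambda|T)$ choices, and two-dimensional prefix sums give each value of $\kappa_a$ in constant time. ∎
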